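\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Pars}{\operatorname{Par}_{\mathrm{s}}}
\newcommand{\HS}[1]{\lVert #1\rVert_{\mathrm{HS}}}
\newcommand{\op}[1]{\lVert #1\rVert_{\mathrm{op}}}

\title[One-sided tails of quadratic forms]{One-sided tails of quadratic forms in heavy-tailed random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a quadratic form which is not positive semidefinite, evaluated at independent symmetrized Pareto variables of index $\alpha$, we show that the lower tail has index $k\alpha/2$. Here $k$ is the smallest order of a principal submatrix which is not positive semidefinite. For $k\ge3$ and $\alpha>4$, we prove a dimension-free Hanson--Wright type inequality with this exponent, a one-sided moment inequality, and a tail approximation which is uniform in the matrix. As an application, for $n$ such variables with $\alpha>4$, the probability that the lag-one sample autocorrelation exceeds $r\in[1/2,1)$ is asymptotic to a constant times $n^{1-\lfloor\pi/\arccos r\rfloor\alpha/2}$.
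\end{abstract}

\maketitle

\section{Introduction}

Let $A=(a_{ij})\ne0$ be a real symmetric $n\times n$ matrix, let $q(x):=\langle Ax,x\rangle$, and let $X$ be a random vector with independent centered components. If these have sub-Gaussian norm at most $b$, the Hanson--Wright inequality (cf.\ \cite{RV13}) states that
\begin{equation}\label{eq:HW}
\PP(|q(X)-\EW[q(X)]|\ge t)\le2\exp\Big(-\frac1C\min\Big(\frac{t^2}{b^4\HS{A}^2},\frac{t}{b^2\op{A}}\Big)\Big).
\end{equation}

Buterus and Sambale \cite{BS} studied what remains of \eqref{eq:HW} for Pareto-type tails,
\begin{equation}\label{eq:pareto}
\PP(|X_i|\ge t)\le(b/t)^\alpha\qquad\text{for all }t>0.
\end{equation}
The model case is the symmetrized Pareto distribution $\Pars(\alpha,b)$, the symmetric law which gives equality for $t\ge b$. For $\alpha>4$ and large $t$, their Proposition 7 bounds the left-hand side of \eqref{eq:HW}, up to logarithmic factors, by the larger of
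\[
\Big(\frac{b^2\HS{A^{\mathrm d}}}{t}\Big)^{\alpha/2}\qquad\text{and}\qquad\Big(\frac{b^2\HS{A^{\mathrm{od}}}}{t}\Big)^{\alpha},
\]
where $A^{\mathrm d}$ and $A^{\mathrm{od}}$ are the diagonal and the off-diagonal part of $A$. The two exponents are the costs of one and of two coordinates of size $\sqrt t$. This suggests a question: does the sequence $\alpha/2,\alpha$ continue, and which property of $A$ selects the exponent?

We show that it continues indefinitely once the two tails of $q(X)$ are treated separately. Since $A$ may be replaced by $-A$, we only discuss the lower tail. Writing $A_S:=(a_{ij})_{i,j\in S}$, set
\[
k(A):=\min\{|S|\colon A_S\text{ is not positive semidefinite}\},\qquad\min\emptyset:=\infty.
\]
In Section 2 we prove that for symmetrized Pareto variables and $k(A)<\infty$, the lower tail has index exactly $k(A)\alpha/2$. A logarithmic factor occurs in a single degenerate case, in which $k(A)=2$. As $\min(k(A),k(-A))\le2$, no bound on $|q(X)-\EW[q(X)]|$ can detect the higher exponents.

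Our main results, in Section 3, are free of the dimension. For $\alpha>4$ and $k(A)\ge k\ge3$, we bound the lower tail under \eqref{eq:pareto} by a Hanson--Wright type term plus a multiple of $t^{-k\alpha/2}$, with no logarithmic factor. The operator norm has to be replaced by a possibly larger quantity, which never exceeds the trace. In the same range, $\alpha$ moments of the coordinates yield $k\alpha/2$ moments of the negative part of $q(X)-\EW[q(X)]$. For symmetrized Pareto variables we also identify the leading term, with an error bound which is uniform in $A$. For example, if $\alpha>4$ and $r\in[1/2,1)$, then as $n\to\infty$,
\[
\PP\Big(\frac{X_1X_2+\ldots+X_{n-1}X_n}{X_1^2+\ldots+X_n^2}\ge r\Big)\sim c_{r,\alpha}\,n^{1-\lfloor\pi/\arccos r\rfloor\alpha/2}.
\]

The dimension-free estimates for chaos with heavier than Gaussian tails that we know of, such as \cite{KL,GSS,BS,Meller} and \cite[Proposition 4]{HL}, concern absolute values and hence do not reach these exponents. Tails of fixed polynomials are studied in \cite{KV}. The idea that a rare event is realized by the smallest possible number of big jumps is well established, see \cite{LRR} on hidden regular variation and \cite{RBZ} on random walks. It covers the non-singular case of the asymptotics in Section 2, as we explain there, but does not give bounds which are uniform in $A$. For the effect of global positivity on lower tails we refer to \cite{Oliveira,RV15}. Matrices whose small principal submatrices are positive semidefinite have been studied in optimization, cf.\ \cite{BDMS}.

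\section{Moments and tails of a fixed quadratic form}

\subsection{The tail index}

Let $\mu$ be the infinite measure on $\R$ with density $\frac\alpha2|x|^{-\alpha-1}$. Thus $\mu(|x|\ge s)=s^{-\alpha}$, and $\Pars(\alpha,1)$ is the restriction of $\mu$ to $\{|x|\ge1\}$. We identify $\R^S$ with the set of vectors in $\R^n$ supported in $S$, and we denote by $x_S$ the coordinate projection of $x$ onto it. Put
\[
\gamma_k(A):=\sum_{|S|=k}\mu^{\otimes S}\big(x\in\R^S\colon q(x)\le-1\big).
\]
Replacing $-1$ by $-t$ multiplies this quantity by $t^{-k\alpha/2}$. In this section, $c$ and $C$ are positive constants which may depend on $A$ and $\alpha$.

\begin{theorem}\label{thm:fixed}
Let $X_1,\ldots,X_n\sim\Pars(\alpha,1)$ be independent, where $\alpha>0$, and assume that $k:=k(A)<\infty$.
\begin{enumerate}[label=(\alph*)]
\item If $k=2$ and $a_{ii}=0\ne a_{ij}$ for some $i,j$, then for all large $t$,
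\[
ct^{-\alpha}\log t\le\PP(q(X)\le-t)\le Ct^{-\alpha}\log t.
\]
\item In all other cases, $0<\gamma_k(A)<\infty$ and
\[
\lim_{t\to\infty}t^{k\alpha/2}\,\PP(q(X)\le-t)=\gamma_k(A).
\]
\end{enumerate}
\end{theorem}

If all principal submatrices of order $k-1$ are positive definite, the set $\{q\le-1\}$ has positive distance from the vectors with fewer than $k$ non-zero coordinates. Part (b) is then an instance of hidden regular variation \cite{LRR}. In general there is no such separation. For example, $q(x)=(x_1-x_2)^2+x_3^2+x_1x_3$ has $k(A)=3$, while $q(s,s,-2/s)\le-1$ for all $s\ge2$. The following lemma controls such directions.

\begin{lemma}\label{lem:pointwise}
Let $k(A)\ge k\ge3$. If $z$ has at most $k-2$ non-zero coordinates, then
\begin{equation}\label{eq:CS}
|(Az)_j|\le\sqrt{a_{jj}\,q(z)}\qquad\text{for all }j.
\end{equation}
In particular, $|a_{ij}|\le\sqrt{a_{ii}a_{jj}}$. Moreover, let $x$ have at most $m$ non-zero coordinates, and let $y_1^\ast\ge y_2^\ast\ge\ldots$ be the rearrangement of $y_i:=\sqrt{a_{ii}}|x_i|$, continued by zeros. Then
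\begin{equation}\label{eq:pointwise}
q(x)\ge-6m^2\,y_{k-1}^\ast\,y_k^\ast.
\end{equation}
\end{lemma}

\begin{proof}
The form $q$ is positive semidefinite on the span of $z$ and the unit vector $e_j$, so that \eqref{eq:CS} is the Cauchy--Schwarz inequality. Next, let $T$ consist of the indices of the $k-2$ largest $y_i$, and put $s:=\sqrt{q(x_T)}$, $y:=y_{k-1}^\ast$ and $w:=\sum_{j\ge k}y_j^\ast$. Expanding $q(x)$ and using \eqref{eq:CS}, we get
\[
q(x)\ge s^2-2s(y+w)+y^2-2yw-w^2=(s-y-w)^2-4yw-2w^2.
\]
Since $w\le my_k^\ast\le my$, this proves \eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We may delete the zero rows and columns of $A$. Denote by $x_1^\ast\ge x_2^\ast\ge\ldots$ the rearrangement of the $|x_i|$. In the situation of (b), we have
\[
q(x)\ge-C(x_k^\ast)^2\quad\text{if }k\le2,\qquad q(x)\ge-Cx_{k-1}^\ast x_k^\ast\quad\text{if }k\ge3.
\]
This is trivial for $k=1$ and follows from \eqref{eq:pointwise} for $k\ge3$. For $k=2$, the diagonal is strictly positive, whence $q(x)\ge c(x_1^\ast)^2-Cx_1^\ast x_2^\ast$, and we minimize in $x_1^\ast$.

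Fix a small $\varepsilon>0$ and consider the event $\{q(X)\le-t,\ X_k^\ast\le\varepsilon\sqrt t\}$. It is empty if $k\le2$. If $k\ge3$, we split it according to $X_k^\ast/(\varepsilon\sqrt t)\in(2^{-l-1},2^{-l}]$, which forces $X_{k-1}^\ast\ge c2^l\sqrt t/\varepsilon$. Its probability is therefore at most
\begin{equation}\label{eq:dyadic}
C\sum_{l\ge0}\Big(\frac{2^l\sqrt t}{\varepsilon}\Big)^{-(k-1)\alpha}\Big(\frac{\varepsilon\sqrt t}{2^l}\Big)^{-\alpha}\le C\varepsilon^{(k-2)\alpha}t^{-k\alpha/2}.
\end{equation}
The same argument applies to $\mu^{\otimes S}$ and shows that $\gamma_k(A)<\infty$. Also $\gamma_k(A)>0$, because the open set $\{x\in\R^S\colon q(x)<-1\}$ is non-empty for some $S$ with $|S|=k$.

The event $\{X_{k+1}^\ast>\varepsilon\sqrt t\}$ has probability $O(t^{-(k+1)\alpha/2})$. It remains to treat the event that $q(X)\le-t$ and that $\{i\colon|X_i|>\varepsilon\sqrt t\}$ is a given set $S$ of size $k$. For $\varepsilon\sqrt t\ge1$, its probability multiplied by $t^{k\alpha/2}$ equals
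\[
\int_{\{\min_{i\in S}|x_i|>\varepsilon\}}\PP\Big(q\big(x+t^{-1/2}X_{S^c}\big)\le-1,\ \max_{i\notin S}|X_i|\le\varepsilon\sqrt t\Big)\,\mu^{\otimes S}(\dif x).
\]
As $\{q=-1\}$ is a null set, this converges to $\mu^{\otimes S}(q\le-1,\ \min_{i\in S}|x_i|>\varepsilon)$ by dominated convergence. Summing over $S$ and letting $\varepsilon\to0$ yields (b), in view of \eqref{eq:dyadic}.

In (a), the upper bound follows from $q(x)\ge-\sum_{i\ne j}|a_{ij}x_ix_j|$ together with $\PP(|X_1X_2|\ge s)=s^{-\alpha}(1+\alpha\log s)$ for $s\ge1$. For the lower bound, take $i,j$ as in the statement and write $q(X)=2X_i(AX)_i+q(X_{\{i\}^c})$, where $(AX)_i$ does not depend on $X_i$. Suppose that $C\le|X_j|\le\sqrt t$ and that $|X_l|\le2$ for all $l\ne i,j$. Then $|(AX)_i|\ge c|X_j|$ and $q(X_{\{i\}^c})\le Ct$, so that $q(X)\le-t$ has conditional probability at least $c(|X_j|/t)^\alpha$. Integration in $X_j$ produces the factor $\log t$.
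\end{proof}

There is an analogue for the non-negative Pareto variables $|X_i|$. Let $k$ be the smallest number of non-zero coordinates of a vector $x\in[0,\infty)^n$ with $q(x)<0$. If $3\le k<\infty$, then (b) holds with $\mu$ replaced by the restriction of $2\mu$ to $(0,\infty)$, by the same proof. Indeed, for non-negative vectors the proof of \eqref{eq:pointwise} only needs $(Az)_j\ge-\sqrt{a_{jj}q(z)}$, which follows from $q(z+se_j)\ge0$ for all $s\ge0$.

\subsection{Examples}

One of the themes of \cite{BS} is that the moment condition
\begin{equation}\label{eq:moments}
\sup_{0<p<\alpha}(\alpha-p)\,\EW[|X_i|^p]<\infty
\end{equation}
implies \eqref{eq:pareto} only up to a logarithm. For lower tails of quadratic forms, the gap between the two assumptions widens to exactly $k(A)$ logarithms. We write $s_-:=\max(-s,0)$.

\begin{proposition}\label{prop:logs}
Let $3\le k:=k(A)<\infty$. If $X_1,\ldots,X_n$ are independent and satisfy \eqref{eq:moments} for some $\alpha>0$, then
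\[
\limsup_{t\to\infty}\frac{t^{k\alpha/2}}{\log^kt}\,\PP(q(X)\le-t)<\infty.
\]
There are symmetric variables of this kind for which the upper limit is positive.
\end{proposition}

\begin{proof}
We have $(y_{k-1}^\ast y_k^\ast)^{k/2}\le y_1^\ast\cdots y_k^\ast$. Hence, by \eqref{eq:pointwise} and independence,
\[
\EW\big[q(X)_-^{kp/2}\big]\le(6n^2)^{kp/2}\sum_{|S|=k}\prod_{i\in S}a_{ii}^{p/2}\,\EW[|X_i|^p]=O\big((\alpha-p)^{-k}\big)
\]
as $p\uparrow\alpha$. Markov's inequality with $p=\alpha-1/\log t$ gives the first claim.

For the second one we use a lacunary construction, in the spirit of \cite[Proposition 4]{BS}. Put $s_l:=\exp(2^l)$, and let $\xi_1,\ldots,\xi_n$ be i.i.d.\ and symmetric with $\PP(|\xi_i|=s_l)=c2^ls_l^{-\alpha}$ for $l\ge1$, where $c$ is the normalizing constant. Then
\[
\EW[|\xi_i|^p]=c\sum_{l\ge1}2^l\eul^{-(\alpha-p)2^l}\le\frac{2c}{\alpha-p}.
\]
Choose $z$ with $k$ non-zero coordinates and $q(z)=-1$, and let $X_i:=z_i\xi_i$. If $\xi_i=s_l$ on the support of $z$, then $q(X)=-s_l^2$. This event has probability $(c/2)^ks_l^{-k\alpha}\log^ks_l$.
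\end{proof}

Theorem \ref{thm:fixed} depends on both the degree and the homogeneity of $q$. If $k(A)<\infty$, the quartic form $x_0^2q(x)$ is non-negative on all vectors with fewer than $k(A)$ non-zero coordinates. Yet a single large value of $X_0$ shows that its lower tail is at least $ct^{-\alpha/2}$, however large $k(A)$ is. On the other hand, $(x_1-x_2)^2+x_1$ has a positive semidefinite quadratic part, and its lower tail is of order
\[
\int_t^\infty s^{-2\alpha-2}\sqrt{s-t}\,\dif s=c\,t^{-2\alpha-1/2}.
\]

\section{Dimension-free tail inequalities}

\subsection{Results}

From now on, we fix $\alpha>4$ and an integer $k\ge3$, and we assume that $k(A)\ge k$. Positive constants $c,C$ depend on $k$ and $\alpha$ only, unless further dependencies are shown by subscripts, and they may change between occurrences. The Euclidean norm is denoted by $|\cdot|$.

Let $\Lambda$ be the smallest number such that $\Lambda\ge\op{A}$ and
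\begin{equation}\label{eq:Lambda}
|Az|^2\le\Lambda\,q(z)\qquad\text{whenever $z$ has at most $k-2$ non-zero coordinates.}
\end{equation}
For positive semidefinite matrices, $\Lambda=\op{A}$. In general, \eqref{eq:CS} shows that $\Lambda\le\operatorname{tr}A$, and that $\Lambda\le(k-2)d\max_ia_{ii}$ if every row of $A$ has at most $d$ non-zero entries. Finally, set
\[
V:=\Lambda^{(k-1)\alpha/2}\sum_{i=1}^na_{ii}^{\alpha/2}.
\]

\begin{theorem}\label{thm:HW}
Let $X_1,\ldots,X_n$ be independent centered random variables satisfying \eqref{eq:pareto} with $\alpha>4$, and let $k(A)\ge k\ge3$. Then, for all $t>0$,
\begin{equation}\label{eq:main}
\begin{split}
&\PP(q(X)-\EW[q(X)]\le-t)\\
&\qquad\le C\exp\Big(-\frac1C\min\Big(\frac{t^2}{b^4\HS{A}^2},\frac{t}{b^2\Lambda}\Big)\Big)+CV\Big(\frac{b^2}{t}\Big)^{k\alpha/2}.
\end{split}
\end{equation}
Under the stronger assumption that $\EW[|X_i|^\alpha]\le b^\alpha$ for all $i$, we also have
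\begin{equation}\label{eq:mainmom}
\big\lVert(q(X)-\EW[q(X)])_-\big\rVert_{L^{k\alpha/2}}\le Cb^2(\HS{A}+\Lambda).
\end{equation}
\end{theorem}

The last term in \eqref{eq:main} reflects how the deviation comes about. A first big jump may occur anywhere, at the cost of $\sum_i(b^2a_{ii}/t)^{\alpha/2}$. Each of the $k-1$ further jumps has to interact with its predecessors, and so contributes only a factor $(b^2\Lambda/t)^{\alpha/2}$. For Pareto variables we can say more.

\begin{theorem}\label{thm:uniform}
Let $X_1,\ldots,X_n\sim\Pars(\alpha,1)$ be independent with $\alpha>4$, and let $k(A)\ge k\ge3$. Then $\gamma_k(A)\le CV$. For every $\theta>0$ there is a constant $C_\theta$ such that
\begin{align*}
&\Big|\PP(q(X)-\EW[q(X)]\le-t)-\frac{\gamma_k(A)}{t^{k\alpha/2}}\Big|\\
&\qquad\le\frac{\theta V}{t^{k\alpha/2}}+C_\theta\exp\Big(-\frac1{C_\theta}\min\Big(\frac{t^2}{\HS{A}^2},\frac t\Lambda\Big)\Big)
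\end{align*}
for all $t\ge C_\theta(\HS{A}+\Lambda)$.
\end{theorem}

We prepare the proofs by two lemmas. By \eqref{eq:CS}, a row with $a_{ii}=0$ vanishes, so we may assume that all $a_{ii}$ are positive. As before, $y_i=\sqrt{a_{ii}}|x_i|$. Consider the symmetric convex set
\[
\mathcal B:=\{v\in\R^n\colon|v|^2\le\Lambda,\ |v_j|\le\sqrt{a_{jj}}\text{ for all }j\},
\]
which is stable under coordinate projections. For $1\le|T|\le k-1$ we have $q(x_T)\ge0$, and we define
\[
v_T=v_T(x):=\frac{Ax_T}{1+q(x_T)}.
\]
If $|T|\le k-2$, then \eqref{eq:CS} and \eqref{eq:Lambda} give
\begin{equation}\label{eq:inB}
Ax_T\in\sqrt{q(x_T)}\,\mathcal B,\qquad\text{and in particular}\qquad v_T\in\mathcal B.
\end{equation}

For a tuple $\mathbf i=(i_1,\ldots,i_l)$ of $l\le k$ distinct indices, write $T_j:=\{i_1,\ldots,i_j\}$. We call $\mathbf i$ an \emph{$\eta$-chain} for $x$ if
\[
|x_{i_{j+1}}\,(v_{T_j})_{i_{j+1}}|\ge\eta\qquad\text{for }j=1,\ldots,l-1.
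\]
The first lemma shows that chains are rare.

\begin{lemma}\label{lem:chain}
Let $\nu_1,\ldots,\nu_n$ be $\sigma$-finite measures on $\R$ with $\nu_i(|x|\ge s)\le s^{-\alpha}$ for all $s>0$. Then, for all $\eta,s>0$,
\begin{align*}
&\sum_{\mathbf i=(i_1,\ldots,i_{k-1})}\int\ind_{\{\mathbf i\text{ is an $\eta$-chain},\ y_{i_1}\ge s\}}\,|v_{T_{k-1}}|^\alpha\prod_{j=1}^{k-1}\nu_{i_j}(\dif x_{i_j})\\
&\qquad\le3^\alpha\eta^{-(k-2)\alpha}\Lambda^{(k-1)\alpha/2}\sum_{i=1}^n\nu_i(y_i\ge s).
\end{align*}
\end{lemma}

\begin{proof}
Write $T:=T_{k-1}$ and $y:=y_{i_1}$. We apply \eqref{eq:Lambda} to $x_{T\setminus\{i_1\}}$ and to $x_{\{i_1\}}$. Since $\sqrt q$ is a seminorm on $\R^T$, this yields
\[
|Ax_T|\le\sqrt\Lambda\Big(\sqrt{q(x_{T\setminus\{i_1\}})}+y\Big)\le\sqrt\Lambda\big(\sqrt{q(x_T)}+2y\big).
\]
Hence $|v_T|\le\sqrt\Lambda(1+2y)$, a bound which depends on $x_{i_1}$ only. Furthermore, for every fixed $v\in\R^n$,
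\begin{equation}\label{eq:step}
\sum_{i=1}^n\nu_i(|x_iv_i|\ge\eta)\le\eta^{-\alpha}\sum_{i=1}^n|v_i|^\alpha\le(|v|/\eta)^\alpha.
\end{equation}
Using \eqref{eq:step} with $v=v_{T_j}$, we integrate out $x_{i_{j+1}}$ and sum over $i_{j+1}$, successively for $j=k-2,\ldots,1$. By \eqref{eq:inB}, each step with $j\ge2$ contributes at most $(\sqrt\Lambda/\eta)^\alpha$. The step $j=1$, which is present because $k\ge3$, contributes at most $(\sqrt\Lambda/\eta)^\alpha(y/(1+y^2))^\alpha$. It remains to note that $y(1+2y)/(1+y^2)\le3$.
\end{proof}

The second lemma deals with the coordinates which do not jump. We truncate, as in the proof of the Fuk--Nagaev inequality \cite{Nagaev}. Replacing $X$ by $X/b$ and $A$ by $b^2A/t$, we may take $b=t=1$. We may also assume that
\begin{equation}\label{eq:norm}
\HS{A}\le1\qquad\text{and}\qquad\Lambda\le1,
\end{equation}
since otherwise \eqref{eq:main} is trivial and Theorem \ref{thm:uniform} makes no claim. Set
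\[
u:=\sum_{i=1}^na_{ii}^{\alpha/2},\qquad\delta:=u^{1/(2\alpha)},\qquad m:=\Big\lceil2+\frac{2k\alpha}{\alpha-4}\Big\rceil,
\]
and note that $u\le\HS{A}^{\alpha/2}\le1$. With $a:=\max_ia_{ii}\le\Lambda$, we have $u\le a^{(\alpha-4)/2}$ and $V\ge a^{k\alpha/2}$. Consequently,
\begin{equation}\label{eq:uV}
\delta^{\alpha m}=u^{m/2}\le uV.
\end{equation}
Define
\[
Y_i:=\sqrt{a_{ii}}|X_i|,\qquad J:=\{i\colon Y_i>\delta\},\qquad Z_i:=X_i\ind_{\{Y_i\le\delta\}}.
\]
The truncation levels $\tau_i:=\delta/\sqrt{a_{ii}}$ satisfy
\begin{equation}\label{eq:J}
\sum_{i=1}^n\PP(i\in J)\le\sum_{i=1}^n\tau_i^{-\alpha}=\sqrt u\le1.
\end{equation}
Error terms will be measured by
\[
\Delta(C):=C\exp\Big(-\frac1C\min\big(\HS{A}^{-2},\Lambda^{-1}\big)\Big)+CuV.
\]

We shall use the inequality of Gin\'e, Lata\l a and Zinn \cite[Theorem 3.3]{GLZ}, combined with decoupling \cite{dlPMS}, in the following special case. Let $\xi_i$ be independent and centered with $\EW[\xi_i^2]\le\sigma^2$ and $|\xi_i|\le L_i$, and let $M=(m_{ij})$ be symmetric with zero diagonal. Then $\PP(|\langle M\xi,\xi\rangle|\ge s)\le C\eul^{-h/C}$ for an absolute constant $C$, where $h$ is the smallest of the numbers
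\begin{equation}\label{eq:GLZ}
\frac{s^2}{\sigma^4\HS{M}^2},\quad\frac{s}{\sigma^2\op{M}},\quad\Big(\frac{s}{\sigma\max_iL_i|Me_i|}\Big)^{2/3},\quad\Big(\frac{s}{\max_{i,j}L_iL_j|m_{ij}|}\Big)^{1/2}.
\end{equation}

\begin{lemma}\label{lem:trunc}
In this setting, the following bounds hold for all $s>0$.
\begin{enumerate}[label=(\alph*)]
\item $\PP(|\langle v,Z\rangle|\ge s)\le\Delta(C_s)$ for every $v\in\mathcal B$.
\item $\PP(|q(Z)-\EW[q(X)]|\ge s)\le\Delta(C_s)$.
\item $\PP(|\langle v,Z\rangle|\ge s)\le C(|v|/s)^\alpha$ for every $v\in\R^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:pareto}, we have $\EW[X_i^4]\le C$ and $\EW[|X_i|^j\ind_{\{|X_i|>\tau\}}]\le C\tau^{j-\alpha}$ for $j=1,2$ and $\tau>0$. As the $X_i$ are centered, $|\EW[Z_i]|\le C\tau_i^{1-\alpha}$, and \eqref{eq:J} gives
\begin{equation}\label{eq:bias}
\sum_i\sqrt{a_{ii}}\,|\EW[Z_i]|\le C\delta,\qquad\sum_ia_{ii}\EW[X_i^2-Z_i^2]\le C\delta^2,\qquad|\EW[Z]|\le C.
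\end{equation}
In the last bound we used $\tau_i\ge1$ and $2\alpha-2\ge\alpha$. By \eqref{eq:uV}, parts (a) and (b) are trivial unless $\delta$ is small in terms of $s$. For the same reason, any term of the form $\exp(-c_s\delta^{-2/3})$ is bounded by $C_suV$. Write $\bar Z:=Z-\EW[Z]$.

If $v\in\mathcal B$, the sum $\langle v,\bar Z\rangle$ has variance at most $C\Lambda$ and summands bounded by $2\delta$. By Bernstein's inequality,
\begin{equation}\label{eq:bernstein}
\PP(|\langle v,\bar Z\rangle|\ge s)\le2\exp\big(-c\min(s^2/\Lambda,s/\delta)\big).
\end{equation}
Since $|\langle v,\EW[Z]\rangle|\le C\delta$, we obtain (a).

To prove (b), we decompose
\[
q(Z)-\EW[q(X)]=\sum_ia_{ii}(Z_i^2-\EW[Z_i^2])+2\langle A^{\mathrm{od}}\EW[Z],\bar Z\rangle+\langle A^{\mathrm{od}}\bar Z,\bar Z\rangle+\beta,
\]
where $\beta$ is deterministic and $|\beta|\le C\delta^2$ by \eqref{eq:bias} and $|a_{ij}|\le\sqrt{a_{ii}a_{jj}}$. The first sum has variance at most $C\HS{A}^2$ and summands bounded by $\delta^2$, so Bernstein's inequality applies again. The second term is covered by \eqref{eq:bernstein}, because $A^{\mathrm{od}}e_i\in\sqrt{a_{ii}}\,\mathcal B$ and therefore $A^{\mathrm{od}}\EW[Z]\in C\delta\mathcal B$. For the third term we use \eqref{eq:GLZ} with $M=A^{\mathrm{od}}$ and $L_i=2\tau_i$, observing that
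\[
\op{M}\le2\Lambda,\qquad L_i|Me_i|\le2\delta\sqrt\Lambda\le2\delta,\qquad L_iL_j|m_{ij}|\le4\delta^2.
\]

In (c) we may assume that $|v|=1$ and $s\ge1$. Let $\xi_i:=v_iZ_i\ind_{\{|v_iX_i|\le s\}}$. By \eqref{eq:step}, $\langle v,Z\rangle=\sum_i\xi_i$ outside an event of probability at most $s^{-\alpha}$. From \eqref{eq:pareto} and \eqref{eq:bias} we get
\[
\Big|\sum_i\EW[\xi_i]\Big|\le|\EW[Z]|+Cs^{1-\alpha}\le C,\qquad\sum_i\EW[\xi_i^2]\le C,\qquad\sum_i\EW[|\xi_i|^{2\alpha}]\le2s^\alpha.
\]
Rosenthal's inequality now yields $\EW[|\sum_i\xi_i|^{2\alpha}]\le Cs^\alpha$, and Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:HW}]
We have to bound the probability of the event
\[
\mathcal E:=\{q(X)-\EW[q(X)]\le-1\}.
\]
For later use, we carry along two parameters $0<\varepsilon\le1/(2m+4)$ and $R\ge1$, and we put $\eta:=\varepsilon/(2m)$. Let $\mathcal G$ be the event that
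\begin{enumerate}[label=(\roman*)]
\item $|J|\le m$,
\item $|q(Z)-\EW[q(X)]|\le\varepsilon$,
\item $|\langle v_T(X),Z\rangle|<\eta/(1+R^2)$ for all $T\subset J$ with $1\le|T|\le k-2$.
\end{enumerate}
By \eqref{eq:J} and \eqref{eq:uV}, condition (i) fails with probability at most $u^{m/2}\le uV$. Condition (ii) is handled by Lemma \ref{lem:trunc} (b). As for (iii), if $T\subset J$, then $Z=Z_{T^c}$, and $Z_{T^c}$ is independent of $X_T$. We may thus condition on $X_T$, apply \eqref{eq:inB} and Lemma \ref{lem:trunc} (a), and sum over $T$, using $\sum_T\PP(T\subset J)\le\eul^{\sqrt u}\le\eul$. Altogether,
\begin{equation}\label{eq:G}
\PP(\mathcal G^c)\le\Delta(C_{\varepsilon,R}).
\end{equation}

For $K\subset J$, set $F(K):=q(X_K)+2\langle AX_K,Z\rangle$, so that $q(X)=q(Z)+F(J)$. For non-empty $K$, write $Y_K^\ast:=\max_{i\in K}Y_i$. On $\mathcal G$, condition (iii) for singletons implies
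\begin{equation}\label{eq:Fq}
|F(K)-q(X_K)|\le\varepsilon\,\frac{1+(Y_K^\ast)^2}{1+R^2}.
\end{equation}

Now assume that $\mathcal E\cap\mathcal G$ occurs. To discard irrelevant jumps, we choose $K\subset J$ which minimizes $F(K)+\varepsilon|K|$. Comparison with $J$ shows that
\begin{equation}\label{eq:FK}
F(K)\le-1+(m+1)\varepsilon\le-1/2.
\end{equation}
In particular, $K\ne\emptyset$. Since $|q(X_K)|\le m^2(Y_K^\ast)^2$ and $\varepsilon\le1/4$, it follows from \eqref{eq:Fq} and \eqref{eq:FK} that $Y_K^\ast\ge1/(3m)$. Comparison with $K\setminus T$, for non-empty $T\subset K$, shows that
\[
q(X_T)+2\langle AX_T,X_{K\setminus T}+Z\rangle=F(K)-F(K\setminus T)\le-\varepsilon.
\]
If $|T|\le k-1$, then $q(X_T)\ge0$, and we conclude that $|\langle v_T,X_{K\setminus T}+Z\rangle|\ge\varepsilon/2=m\eta$. As $|K\setminus T|\le m-1$, this means that
\begin{equation}\label{eq:alt}
|\langle v_T,Z\rangle|\ge\eta\qquad\text{or}\qquad|X_j(v_T)_j|\ge\eta\ \text{ for some }j\in K\setminus T.
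\end{equation}
For $|T|\le k-2$, the first alternative is excluded by (iii). Starting from an index $i_1\in K$ with $Y_{i_1}=Y_K^\ast$, we can therefore add one index at a time until we have an $\eta$-chain of length $k-1$ in $K$. To this chain, \eqref{eq:alt} applies once more.

Accordingly, let $\mathcal C(s)$ be the event that there is an $\eta$-chain $(i_1,\ldots,i_{k-1})$ for $X$ with $Y_{i_1}\ge s$ such that $T=T_{k-1}$ satisfies
\begin{equation}\label{eq:terminal}
|\langle v_T,Z_{T^c}\rangle|\ge\eta\qquad\text{or}\qquad\max_{j\in T^c}|X_j(v_T)_j|\ge\eta.
\end{equation}
We have shown that $\mathcal E\cap\mathcal G\subset\mathcal C(1/(3m))$. Given $X_T$, the probability of \eqref{eq:terminal} is at most $C(|v_T|/\eta)^\alpha$, by Lemma \ref{lem:trunc} (c) and \eqref{eq:step}. A union bound and Lemma \ref{lem:chain} thus lead to
\begin{equation}\label{eq:C}
\PP(\mathcal C(s))\le C_\varepsilon\Lambda^{(k-1)\alpha/2}\sum_{i=1}^n\PP(Y_i\ge s)\le C_\varepsilon Vs^{-\alpha}.
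\end{equation}
Choosing $\varepsilon=1/(2m+4)$ and $R=1$, we arrive at
\begin{equation}\label{eq:core}
\PP(\mathcal E)\le\Delta(C)+C\Lambda^{(k-1)\alpha/2}\sum_{i=1}^n\PP\Big(Y_i\ge\frac1{3m}\Big).
\end{equation}
Since $u\le1$, this proves \eqref{eq:main}.

For \eqref{eq:mainmom}, normalize so that $b=\max(\HS{A},\Lambda)=1$, whence $\sum_ia_{ii}^{\alpha/2}\le1$. Applying \eqref{eq:core} to $A/t$ with $t\ge1$, we see that $\PP(q(X)-\EW[q(X)]\le-t)$ is at most
\[
C\eul^{-t/C}+Ct^{-(k+1)\alpha/2}+Ct^{-(k-1)\alpha/2}\sum_{i=1}^n\PP(a_{ii}X_i^2\ge ct).
\]
Multiplying by $t^{k\alpha/2-1}$ and integrating over $[1,\infty)$, we obtain the bound $C+C\sum_ia_{ii}^{\alpha/2}\EW[|X_i|^\alpha]$. This is at most a constant, and \eqref{eq:mainmom} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Let $|S|=k$, and let $x\in\R^S$ satisfy $q(x)\le-1$. Then $\max_iy_i\ge1/k$. For $\emptyset\ne T\subsetneq S$ we have $q(x_{S\setminus T})\ge0$, and hence $\langle v_T,x_{S\setminus T}\rangle\le-1/2$. So $S$ can be ordered as a $1/(2k)$-chain which starts at the index of the largest $y_i$. Using \eqref{eq:step} for its last index and then Lemma \ref{lem:chain}, both with $\nu_i=\mu$, we find
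\begin{equation}\label{eq:mutail}
\sum_{|S|=k}\mu^{\otimes S}\Big(q\le-1,\ \max_{i\in S}y_i\ge s\Big)\le CVs^{-\alpha}\qquad\text{for all }s>0.
\end{equation}
The choice $s=1/k$ gives $\gamma_k(A)\le CV$.

We now return to the normalization $t=1$ and \eqref{eq:norm}, and to the notation of the previous proof. On $(\mathcal E\cap\mathcal G)\setminus\mathcal C(R)$ we have $Y_K^\ast<R$. By \eqref{eq:Fq} and \eqref{eq:FK},
\[
q(X_K)\le-1+(m+2)\varepsilon\le-1/2,
\]
so that $|K|\ge k$. As the law of $X_i$ is dominated by $\mu$, the case $|K|=k$ has probability at most
\[
\gamma_k(A)(1-(m+2)\varepsilon)^{-k\alpha/2}\le\gamma_k(A)+C\varepsilon V.
\]
If $|K|>k$, let $T$ be the index set of the chain of length $k-1$ constructed above. We can pick $l\in K\setminus T$ different from the index $j$ in \eqref{eq:alt}, should the second alternative occur. Since $Z_l=0$, condition \eqref{eq:terminal} then holds with $T^c\setminus\{l\}$ in place of $T^c$. For a fixed tuple and fixed $l$, the event $\{l\in J\}$ is independent of all other conditions involved. By \eqref{eq:J}, summation over $l$ therefore improves \eqref{eq:C} by a factor $\sqrt u$, and the case $|K|>k$ has probability at most $C_\varepsilon\sqrt u\,V$. Together with \eqref{eq:G} and \eqref{eq:C}, we obtain
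\begin{equation}\label{eq:upper}
\PP(\mathcal E)\le\gamma_k(A)+\big(C\varepsilon+C_\varepsilon R^{-\alpha}+C_\varepsilon\sqrt u\big)V+\Delta(C_{\varepsilon,R}).
\end{equation}

For the lower bound, let $|S|=k$ and
\[
D_S:=\Big\{x\in\R^S\colon q(x)\le-1-2\varepsilon,\ \max_{i\in S}y_i<R\Big\}.
\]
By \eqref{eq:pointwise}, $\min_{i\in S}y_i\ge1/(6k^2R)$ on $D_S$. Assume that $u$ is so small that $\delta<1/(6k^2R)$. Then $|x_i|>\tau_i\ge1$ for all $x\in D_S$ and $i\in S$. Hence $\PP(X_S\in D_S)=\mu^{\otimes S}(D_S)$, and $X_S\in D_S$ implies $S\subset J$. The events $\{X_S\in D_S,\ J=S\}$ are disjoint and, by \eqref{eq:J}, have probability at least $(1-\sqrt u)\mu^{\otimes S}(D_S)$. By (ii) and \eqref{eq:Fq}, their intersections with $\mathcal G$ are contained in $\mathcal E$. Moreover, \eqref{eq:mutail} yields
\[
\sum_{|S|=k}\mu^{\otimes S}(D_S)\ge\gamma_k(A)(1+2\varepsilon)^{-k\alpha/2}-CVR^{-\alpha}.
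\]
It follows that
\begin{equation}\label{eq:lower}
\PP(\mathcal E)\ge\gamma_k(A)-C\big(\varepsilon+R^{-\alpha}+\sqrt u\big)V-\Delta(C_{\varepsilon,R}).
\end{equation}

Given $\theta$, we first choose $\varepsilon$ small and then $R$ large. Finally, as $u\le\HS{A}^{\alpha/2}$, the assumption $\HS{A}\le1/C_\theta$ makes $u$ as small as required, also for the term $C_{\varepsilon,R}uV$ in $\Delta(C_{\varepsilon,R})$. The theorem now follows from \eqref{eq:upper} and \eqref{eq:lower}.
\end{proof}

One-sided deviations of indefinite forms arise whenever one studies a ratio of two quadratic forms. A basic example is the lag-one sample autocorrelation
\[
\hat\rho_n:=\frac{\sum_{i=1}^{n-1}X_iX_{i+1}}{\sum_{i=1}^nX_i^2}.
\]
Given $r$, let $A^{(n)}$ be the tridiagonal $n\times n$ matrix with $r$ on the diagonal and $-1/2$ next to it.

\begin{corollary}\label{cor:acf}
Let $X_1,X_2,\ldots\sim\Pars(\alpha,1)$ be independent with $\alpha>4$. Fix $r\in[1/2,1)$ and put $k:=\lfloor\pi/\arccos r\rfloor$. Then
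\[
\lim_{n\to\infty}n^{k\alpha/2-1}\,\PP(\hat\rho_n\ge r)=\gamma_k(A^{(k)})\Big(\frac{\alpha-2}{\alpha r}\Big)^{k\alpha/2}\in(0,\infty).
\]
\end{corollary}

\begin{proof}
For $A=A^{(n)}$, the event in question is $\{q(X)-\EW[q(X)]\le-t\}$ with $t:=\EW[q(X)]=nr\alpha/(\alpha-2)$. Every principal submatrix of $A$ is block diagonal with blocks of the form $A^{(j)}$, and the smallest eigenvalue of $A^{(j)}$ is $r-\cos(\pi/(j+1))$. This number is negative if and only if $j\ge k$. Hence, for $n\ge k$, we have $k(A)=k\ge3$, and only intervals contribute to $\gamma_k(A)$. Thus $\gamma_k(A)=(n-k+1)\gamma_k(A^{(k)})$, where $\gamma_k(A^{(k)})\in(0,\infty)$ by Theorem \ref{thm:fixed}. Since $\Lambda\le3k$, $\HS{A}^2\le2n$ and $V\le Cn$, the claim follows from Theorem \ref{thm:uniform} by letting $n\to\infty$ and then $\theta\to0$.
\end{proof}

\subsection{Discussion and open questions}

For band matrices with bounded entries and bounded bandwidth, and for $b=1$, inequality \eqref{eq:main} implies
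\[
\PP(q(X)-\EW[q(X)]\le-t)\le C'\exp\Big(-\frac{t^2}{C'n}\Big)+\frac{C'n}{t^{k\alpha/2}},
\]
where $C'$ also depends on these two bounds. This has the form of the Fuk--Nagaev inequality for a sum of $n$ independent variables with tail index $k\alpha/2$, although $q(X)$ need not have a finite absolute moment of order $\alpha/2$. Corollary \ref{cor:acf} shows that the polynomial term is attained. In that example, the inequality from \cite{BS} gives a bound of order $n^{-\alpha/4}\log n$ for every $r$, and no two-sided inequality can go below the order $n^{1-\alpha/2}$. The true exponent drops by $\alpha/2$ each time $r$ reaches one of the values $\cos(\pi/j)$, $j\ge4$.

The restriction $k\ge3$ in Theorem \ref{thm:HW} is necessary, as $q(x)=x_1x_2$ shows. It is also impossible to replace $\Lambda$ by $\op{A}$. To see this, consider
\[
q(x)=\frac{x_0^2}{n}+\frac{2x_0}{\sqrt{(k-2)n}}\sum_{j=1}^nx_j+\sum_{j=1}^nx_j^2,\qquad n\ge k.
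\]
Here $k(A)=k$, $\op{A}\le2$ and $\HS{A}^2\le n+3$, so the modified inequality would give the bound $Cn^{1-k\alpha/2}$ at $t=n$. However, for $\Pars(\alpha,1)$ variables we have $q(X)-\EW[q(X)]\le-n$ as soon as
\[
n\le X_0\le2n,\qquad\sum_{j=1}^nX_j\le-3\sqrt{(k-2)n},\qquad\sum_{j=1}^n(X_j^2-\EW[X_j^2])\le n.
\]
By the central limit theorem and the law of large numbers, this event has probability at least $cn^{-\alpha}$ for large $n$, which is of larger order.

Several questions remain open. Our dimension-free arguments use $\alpha>4$ both in \eqref{eq:uV} and in the variance of the diagonal part, and we have not tracked how the constants grow with $k$. Furthermore, Theorem \ref{thm:uniform} determines the order of the tail only if $\gamma_k(A)$ is comparable to $V$. If $\gamma_k(A)$ is much smaller, configurations with another number of jumps may dominate over a long range of $t$, and it would be interesting to have matching upper and lower bounds which involve all these levels at once. Finally, the quartic example in Section 2.2 shows that positivity on sparse vectors does not determine the one-sided tails of higher order chaos. We do not know which condition should take its place.

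\begin{thebibliography}{99}

\bibitem{BDMS}
G.~Blekherman, S.\,S.~Dey, M.~Molinaro and S.~Sun, \emph{Sparse PSD approximation of the PSD cone}, Math. Program. \textbf{191} (2022), 981--1004.

\bibitem{BS}
P.~Buterus and H.~Sambale, \emph{Some notes on moment inequalities for heavy-tailed distributions}, arXiv:2308.14410 (2023).

\bibitem{dlPMS}
V.\,H.~de la Pe\~na and S.\,J.~Montgomery-Smith, \emph{Decoupling inequalities for the tail probabilities of multivariate $U$-statistics}, Ann. Probab. \textbf{23} (1995), 806--816.

\bibitem{GLZ}
E.~Gin\'e, R.~Lata\l a and J.~Zinn, \emph{Exponential and moment inequalities for $U$-statistics}, High Dimensional Probability II, Progr. Probab. 47, Birkh\"auser, 2000, 13--38.

\bibitem{GSS}
F.~G\"otze, H.~Sambale and A.~Sinulis, \emph{Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables}, Electron. J. Probab. \textbf{26} (2021), no.~48.

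\bibitem{HL}
G.~Huang and S.~Li, \emph{Low-rank matrix recovery via heavy-tailed quadratic sampling}, arXiv:2607.08671 (2026).

\bibitem{KV}
Y.~Kifer and S.\,R.\,S.~Varadhan, \emph{Tails of polynomials of random variables and stable limits for nonconventional sums}, arXiv:1504.04213 (2015).

\bibitem{KL}
K.~Kolesko and R.~Lata\l a, \emph{Moment estimates for chaoses generated by symmetric random variables with logarithmically convex tails}, Statist. Probab. Lett. \textbf{107} (2015), 210--214.

\bibitem{LRR}
F.~Lindskog, S.\,I.~Resnick and J.~Roy, \emph{Regularly varying measures on metric spaces: hidden regular variation and hidden jumps}, Probab. Surv. \textbf{11} (2014), 270--314.

\bibitem{Meller}
R.~Meller, \emph{Moment estimates for chaoses with regular moment growth}, arXiv:2610.05829 (2026).

\bibitem{Nagaev}
S.\,V.~Nagaev, \emph{Large deviations of sums of independent random variables}, Ann. Probab. \textbf{7} (1979), 745--789.

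\bibitem{Oliveira}
R.\,I.~Oliveira, \emph{The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties}, arXiv:1312.2903 (2013).

\bibitem{RBZ}
C.-H.~Rhee, J.~Blanchet and B.~Zwart, \emph{Sample path large deviations for L\'evy processes and random walks with regularly varying increments}, Ann. Probab. \textbf{47} (2019), 3551--3605.

\bibitem{RV13}
M.~Rudelson and R.~Vershynin, \emph{Hanson--Wright inequality and sub-Gaussian concentration}, Electron. Commun. Probab. \textbf{18} (2013), no.~82.

\bibitem{RV15}
M.~Rudelson and R.~Vershynin, \emph{Small ball probabilities for linear images of high dimensional distributions}, arXiv:1402.4492 (2014).

\end{thebibliography}

\end{document}
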